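# Optimal Subspace Perturbation in Zeroth-Order Optimization: Dimension-Free Rates and the Cost of Small Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) methods for large models often perturb one subspace of the parameters at a time. Park et al. (2025) state a dimension-free rate for such methods when the Hessian has intrinsic dimension $r$. Their rate needs well-aligned subspaces, has a noise floor, and omits a factor. We show that with $N$ blocks, every block schedule chosen in advance can be $N$ times slower than full-space perturbation. We then remove this loss by adaptive selection. Our only condition on the intrinsic dimension is that the signed Hessian trace is at most $rL$ at each point. With batch size $B$ and $T$ expected iterations, we obtain

$$\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2=O\Big(\frac{(r+N)L\Delta}{T}+\sigma\sqrt{\frac{(r+N)L\Delta}{BT}}\Big).$$

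If one unknown matrix of trace $rL$ dominates the Hessian, a second method confines $N$ to lower-order terms. We also prove lower bounds for all randomized algorithms. Let $K=L\Delta/\varepsilon^2$, with $r\ge\log d$ and $d\ge rK$. Finding an $\varepsilon$-stationary point takes $\Theta(dK)$ parameter writes under the first condition and $\Theta(d\min\{K,\sqrt{rK}\})$ under the second. Our methods attain these bounds while using the optimal number of loss evaluations.

## 1 Introduction

ZO optimization trains a model from loss values alone. Its classical guarantees lose a factor of the dimension $d$ relative to gradient methods [7, 11]. For perturbations of the whole parameter vector, $d$ can be replaced by an intrinsic dimension $r$ of the Hessian [1, 10, 14, 19, 20]. This helps explain why ZO fine-tuning of language models works.

A full perturbation rewrites all $d$ parameters at every step. Park et al. [13] therefore study subspace perturbations and propose MeZO-BCD, which perturbs one block per step. They leave the choice of block size and effective adaptive block selection open. The strongest later results we know, by Peng et al. [14] and Akiyama [1], obtain their dimension-free rates with full perturbations. Akiyama lists subspace and sparse estimators as future work. We ask:

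> *How small can the perturbed subspace be before the dimension-free rate is lost?*

Our contributions are the following.

- **A dimension-free rate for every subspace decomposition.** With $N$ subspaces, adaptive probing costs $r+N$ (Theorem 3.3), where schedules fixed in advance can cost $rN$ (Proposition 4.1). The bound has no noise floor and needs neither alignment nor bounded gradients.
- **A leading term independent of the subspace size.** Under a fixed Hessian envelope, a rule that stores one scalar per subspace has the leading complexity of full-space ZO-SGD, even for single coordinates (Theorem 3.4).
- **Matching lower bounds.** We determine the optimal number of parameter writes and attain it together with the optimal number of evaluations (Theorem 4.2). Under the trace condition, the critical block size is $d/r$ (Corollary 4.3).

## 2 Preliminaries

**Notations.** We minimize $\mathcal L(\theta)=\mathbb E_z\mathcal L(\theta;z)$ over $\mathbb R^d$, starting at $\theta_1=0$. The average over a minibatch $\mathcal B$ of $B$ independent samples is $\mathcal L_{\mathcal B}$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

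**Subspace families.** We fix positive semidefinite matrices $M_1,\dots,M_N$ with

$$\sum_{j=1}^N M_j^2=I_d,\qquad s_j=\operatorname{Tr}(M_j^2),\qquad s=\max_j s_j .$$

Examples are coordinate blocks, disjoint sparse masks, and mutually orthogonal low-rank projections.

**Probes.** A *probe* of subspace $j$ at $\theta$ draws a fresh minibatch and an independent $u\sim\mathcal N(0,I_d)$. It returns $u$ and

$$y=\frac{\mathcal L_{\mathcal B}(\theta+\mu M_ju)-\mathcal L_{\mathcal B}(\theta-\mu M_ju)}{2\mu}.$$

We count each probe as one iteration and write $T$ for the number of probes.

**Subspace ZO-SGD.** The method of [13] updates $\theta\leftarrow\theta-\alpha yM_ju$ after each probe. Theorem 3.3 of that paper states

$$\mathbb E\|\nabla\mathcal L(\theta_t)\|^2=O\Big(\frac{r^2}{\bar\rho T}+\frac{s^2}{dT}+\frac{\Delta_T}{\alpha T}+\frac{\sigma^2}{B}\Big).\tag{1}$$

Here $\bar\rho$ measures the alignment of the subspaces with the Hessian, and $\Delta_T$ is the decrease of the smoothed loss. The advertised best case is $O(r/T)$ above the floor $\sigma^2/B$.

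Bound (1) is not correct as stated. Take the noiseless loss $\langle a,\theta\rangle$, which meets its hypotheses, and choose one of $N$ equal blocks uniformly at each step. Then $\mathbb E\Delta_T=\alpha(T-1)\|a\|^2/N$. Letting $T\to\infty$ in (1) gives $\|a\|^2=O(\|a\|^2/N)$, which fails for large $N$. The proof drops a factor $M_j^2$ from the mean of the estimator. We use no result of [13].

## 3 Theory of Adaptive Subspace Perturbation

### 3.1 Standard Assumptions

Throughout, we assume:

- **(C-1)** Each $\mathcal L(\cdot;z)$ is $L$-smooth, $\mathcal L$ is $C^2$, and $\mathcal L(\theta_1)-\inf\mathcal L\le\Delta$.
- **(C-2)** $\nabla\mathcal L(\theta;z)$ has mean $\nabla\mathcal L(\theta)$, and $\mathbb E\|\nabla\mathcal L(\theta;z)-\nabla\mathcal L(\theta)\|^2\le\sigma^2$.

For a target accuracy $\varepsilon$, put

$$K=\frac{L\Delta}{\varepsilon^2},\qquad V=1+\frac{\sigma^2}{B\varepsilon^2}.$$

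We assume $K\ge1$, since otherwise $\|\nabla\mathcal L(\theta_1)\|^2\le2L\Delta<2\varepsilon^2$. Let $1\le r\le d$.

**Assumption 3.1 (Pointwise Trace).** $\operatorname{Tr}\nabla^2\mathcal L(\theta)\le rL$ for every $\theta$.

**Assumption 3.2 (Fixed Envelope).** Some $H\succeq0$, unknown to the algorithm, satisfies $\operatorname{Tr}H\le rL$ and $\nabla^2\mathcal L(\theta)\preceq H$ for every $\theta$.

**Remark on the assumptions.** Park et al. require an envelope on a ball around each iterate. Imposed at every base point, their condition implies Assumption 3.1. So does Assumption 3.2. Under Assumption 3.1 the curvature directions may change freely, and negative eigenvalues may cancel positive ones.

### 3.2 Convergence under a Pointwise Trace Bound

The first method probes each subspace until its estimated standard error falls below a common level $\delta$. It then adds noise to bring every subspace exactly to that level.

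For $2^k\le|y|<2^{k+1}$, let $\hat y$ be a random element of $\operatorname{sign}(y)\{2^k,2^{k+1}\}$ with mean $y$. Put $\hat y=0$ if $y=0$.

**Algorithm 1.** Set $\delta=\varepsilon/\sqrt r$ and $n_0=\lceil C_0V\rceil$, where $C_0$ is a sufficiently large absolute constant. Draw $\hat k$ uniformly from $\{1,\dots,\lceil K\rceil\}$. Perform $\hat k-1$ of the following rounds and return the current point $\hat\theta$.

1. For each $j$, draw probes $(y_i,u_i)$ of subspace $j$ at $\theta$, stopping at
$$n_j=\min\Big\{n\ge n_0:\ \sum_{i\le n}\hat y_i^2\le n^2\delta^2\Big\}.$$
2. For each $j$, draw a fresh $u_0\sim\mathcal N(0,I_d)$ and set
$$\hat g_j=\frac1{n_j}\sum_{i=1}^{n_j}\hat y_iu_i+\Big(\delta^2-\frac1{n_j^2}\sum_{i=1}^{n_j}\hat y_i^2\Big)^{1/2}u_0 .$$
3. Update $\theta\leftarrow\theta-\hat g/L$, where $\hat g=\sum_jM_j\hat g_j$.

As in [10], the directions can be regenerated from seeds. A round then stores $O(1)$ scalars and seeds per probe.

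**Theorem 3.3 (Dimension-Free Rate with Adaptive Probing).** Under Assumption 3.1 and $0<\mu\le\varepsilon/(L\sqrt d)$, Algorithm 1 satisfies

$$\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2\le36\varepsilon^2,\qquad \mathbb E\,T\le C(r+N)KV .$$

Consequently, for any budget $T$ of expected iterations, a suitable $\varepsilon$ gives

$$\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2\le C\Big(\frac{(r+N)L\Delta}{T}+\sigma\sqrt{\frac{(r+N)L\Delta}{BT}}\Big).$$

**Novelty.** For $N\le r$, this gives the best-case $r/T$ term of (1) for every subspace family, however it is aligned. The noise term tends to zero at any fixed batch size. The proof couples $\hat g$ to the true gradient plus an exactly isotropic Gaussian, with a remainder that is small in Euclidean norm. The expected cost of isotropic noise is controlled by the signed trace alone.

### 3.3 Convergence under a Fixed Envelope

With a fixed envelope, it is unnecessary to visit every subspace in every round. The second method updates after each probe. A subspace that returns large differences is sampled more often, with a proportionally smaller step.

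**Algorithm 2.** Set

$$\Lambda=48\varepsilon V,\qquad \kappa=\frac1{2NV},\qquad \tau=V\Big(\sqrt{rK}+\frac{rK}N\Big),\qquad \eta=\frac{\Delta}{\varepsilon^2\tau}.$$

Let $\psi$ clip its argument to $[-\Lambda,\Lambda]$. Start with $\alpha_1=\dots=\alpha_N=1$ and a clock at $0$. Draw a deadline uniformly from $[0,\tau]$ and repeat:

1. Put $Z=\sum_j1/\alpha_j$ and advance the clock by $1/Z$. If it passes the deadline, return $\hat\theta=\theta$.
2. Choose $j$ with probability $1/(\alpha_jZ)$ and probe it.
3. Update, in this order,
$$\theta\leftarrow\theta-\eta\alpha_j\psi(y)M_ju,\qquad \alpha_j\leftarrow\alpha_j\Big(1-\frac{\psi(y)^2}{2\Lambda^2}\Big)+\kappa(1-\alpha_j).$$

**Theorem 3.4 (Leading Term Independent of $N$).** Under Assumption 3.2 and $0<\mu\le\varepsilon/(L\sqrt{Ns})$, Algorithm 2 satisfies

$$\mathbb E\|\nabla\mathcal L(\hat\theta)\|\le C\varepsilon,\qquad \mathbb E\,T\le C\big(rK+N\sqrt{rK}\big)V .$$

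**Observation.** For fixed $B$ and $\sigma>0$, the leading term is $rL\Delta\sigma^2/(B\varepsilon^4)$. The number of subspaces first appears at order $\varepsilon^{-3}$. The method never estimates curvature.

## 4 The Cost of Block Coordinate Descent for Zeroth-Order Optimization

### 4.1 Why Adapt the Schedule?

Call a schedule *oblivious* if its sequence of blocks is drawn before any probe is made. The uniform, cyclic, reshuffled and flip-flop schedules of [13] are oblivious.

**Proposition 4.1 (Oblivious Schedules).** Take $N$ coordinate blocks of size $s\ge rK$, with $K\ge C$. Suppose a method sees the loss only through $T$ probes on an oblivious schedule. If it achieves $\mathbb E\|\nabla\mathcal L(\hat\theta)\|\le\varepsilon$ for every loss satisfying Assumption 3.2, then $T\ge c\,NrKV$.

The update rule is arbitrary, so no choice of step sizes avoids the product $Nr$.

### 4.2 Optimal Evaluations and Parameter Writes

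Now consider any randomized algorithm. It may evaluate $\mathcal L(\theta;z)$ at any point, on new or previously used samples. Let $Q$ count these evaluations. Let $W$ count *parameter writes*: the total Hamming distance along the sequence of evaluated points, beginning at $0$ and ending at the output. Writes are the part of the memory traffic that MeZO-BCD reduces.

An algorithm *solves* a class if $\mathbb E\|\nabla\mathcal L(\hat\theta)\|\le\varepsilon$ on every member.

**Theorem 4.2 (Simultaneous Optimality).** Let $r\ge\log d$ and $C\le K\le d/r$. The smallest worst-case expected costs of solving each class are as follows.

| Class | Evaluations $Q$ | Writes $W$ |
|---|---|---|
| Assumption 3.1 | $\Theta\big(rK(1+\sigma^2/\varepsilon^2)\big)$ | $\Theta(dK)$ |
| Assumption 3.2 | $\Theta\big(rK(1+\sigma^2/\varepsilon^2)\big)$ | $\Theta\big(d\min\{K,\sqrt{rK}\}\big)$ |

In each row one algorithm attains both bounds, and each lower bound holds with the other resource unlimited.

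If $r<\log d$, the upper bounds and the lower bound on $Q$ are unchanged. With $K_*=Kr/\log d\ge C$, the lower bounds on $W$ become $cdK_*$ and $cd\min\{K_*,\sqrt{rK}\}$.

**Observation.** For $\sigma=0$, full-space ZO methods use $O(rK)$ evaluations and $O(drK)$ writes. Coordinate finite differences use $O(dK)$ of each. Theorem 4.2 attains the better of both counts at once. Under a fixed envelope and $K\gg r$, it even needs fewer writes than the $dK$ used by $K$ steps of gradient descent.

A *block method* sees the loss through probes of coordinate blocks at its current iterate and returns its final iterate. Each update changes only blocks probed since the previous update. Algorithms 1 and 2 on coordinate blocks are block methods, and so is MeZO-BCD.

**Corollary 4.3 (Critical Block Size).** Let $r\ge\log d$, $C\le K\le d/r$ and $B\ge\sigma^2/\varepsilon^2$. For $N=d/s$ equal blocks, the optimal expected iteration count of block methods is

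$$\Theta\big((r+N)K\big)\ \text{ under Assumption 3.1},\qquad \Theta\big(rK+N\min\{K,\sqrt{rK}\}\big)\ \text{ under Assumption 3.2}.$$

In particular, under Assumption 3.1 the rate $O(rK)$ is attainable exactly when $s=\Omega(d/r)$.

## 5 Discussion

**Limitations.** For $r<\log d$, our bounds on writes differ by a factor of at most $(\log d)/r$. For $B<\sigma^2/\varepsilon^2$, we do not claim that the terms containing both $N$ and $\sigma$ are optimal. Theorem 3.4 bounds the expected gradient norm rather than its square. Both algorithms need $L,\Delta,r$ and $\sigma$, and the admissible $\mu$ depends on $d$, as it does in [13]. Finally, $W$ does not count the parameters read by forward passes, so it measures only one part of the running time.

## 6 Conclusion

A fixed schedule over $N$ blocks can multiply the cost of ZO optimization by $N$. Adaptive probing makes this cost additive. Blocks of size $d/r$ then retain the optimal dimension-free rate. In the range of Corollary 4.3, substantially smaller blocks cannot do so under the pointwise trace condition.

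# Supplementary Materials

## A Related Works

**Dimension-free ZO optimization.** Rates governed by the Hessian trace appear in [10, 18, 19, 20]. Akiyama [1] needs only a pointwise bound on the Hessian nuclear norm and allows a dimension-free $\mu$. Peng et al. [14] need a bound on the sum of the positive eigenvalues, and only on a sublevel set. Our Assumption 3.1 is global but uses the signed trace.

Peng et al. prove the $\sigma=0$ case of the evaluation bounds in Theorem 4.2. Our extension of that lower bound to noise is a standard Gaussian argument in the spirit of [5]. They also show that *deterministic* methods need $d\min\{K,\sqrt{rK}\}$ evaluations under a fixed envelope, up to a logarithmic factor. The same balance between trace and initial gap produces $\sqrt{rK}$ here. Our new bounds concern writes and apply to randomized methods.

**Adaptive block selection.** Importance sampling with known coordinate curvatures is due to Nesterov [12], and adaptive frequencies are studied in [8]. For ZO fine-tuning, [13] tests a softmax heuristic and [17] develops bandit-based layer selection. We know of no earlier block method with the guarantees of Section 3.

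**Techniques.** Algorithm 1 uses a fixed-width stopping rule [4] and unbiased rounding to powers of two [9]. Algorithm 2 uses an additive-increase, multiplicative-decrease rule [3]. The write lower bound builds on the gated chains and hidden directions of [2]. Hard instances that reuse a low-dimensional space also appear in [6].

## B Proofs for Convergence

### B.1 Preliminaries

We use four standard facts. Let $u\sim\mathcal N(0,I_d)$.

- **(F1)** If $A\succeq0$, then $\mathbb E(u^\top Au)^2\le3(\operatorname{Tr}A)^2$.
- **(F2)** If $\varphi$ is $C^1$ and $\mathbb E\varphi(u)=0$, then $\mathbb E\varphi^2\le\mathbb E\|\nabla\varphi\|^2$ and $\mathbb E\varphi^4\le3(\pi/2)^4\,\mathbb E\|\nabla\varphi\|^4$. These are the Poincaré and Maurey–Pisier inequalities [15].
- **(F3)** If $x$ has density at most $1/p$ relative to $\mathcal N(0,I_d)$, then $x$ and $u$ can be coupled with $\mathbb E\|x-u\|^2\le2\log(1/p)$. This follows from Talagrand's inequality $W_2^2\le2\,\mathrm{KL}$ [16].
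- **(F4)** Averages $\bar X_n$ of i.i.d. square-integrable vectors satisfy $\mathbb E\sup_{n\ge n_0}\|\bar X_n-\mathbb EX_1\|^2\le4\,\mathbb E\|X_1\|^2/n_0$. This is Doob's inequality for a reverse martingale.

### B.2 Technical Lemmas

Fix $\theta$ and write $g=\nabla\mathcal L(\theta)$. Put

$$\gamma_j=\|M_jg\|,\qquad\sigma_j^2=\mathbb E\|M_j(\nabla\mathcal L_{\mathcal B}(\theta)-g)\|^2,\qquad v_j=\gamma_j^2+\sigma_j^2+L^2\mu^2s_j .$$

Since $\sum_js_j=d\le Ns$, both theorems have $L\mu\sqrt d\le\varepsilon$. Hence

$$\sum_j\gamma_j^2=\|g\|^2,\qquad\sum_j(\sigma_j^2+L^2\mu^2s_j)\le\varepsilon^2V.\tag{2}$$

We write $|\cdot|_p$ for the $L^p$ norm over $u$ with the minibatch fixed.

**Lemma B.1 (One Probe).** Write a probe of subspace $j$ as $y=X+Y+b$, where $X=\langle M_jg,u\rangle$ and $Y=\langle M_j(\nabla\mathcal L_{\mathcal B}(\theta)-g),u\rangle$. Then

$$|b|_2\le L\mu\sqrt{s_j},\qquad |b|_4\le CL\mu\sqrt{s_j},\qquad \mathbb E_{\mathcal B}|y|_4^2\le Cv_j,\qquad\|\mathbb E[yu]-M_jg\|\le L\mu\sqrt{s_j}.$$

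*Proof.* The remainder $b$ is odd in $u$, and

$$\nabla_ub=M_j\Big[\tfrac12\nabla\mathcal L_{\mathcal B}(\theta+\mu M_ju)+\tfrac12\nabla\mathcal L_{\mathcal B}(\theta-\mu M_ju)-\nabla\mathcal L_{\mathcal B}(\theta)\Big].$$

As $\|M_j\|\le1$, we have $\|\nabla_ub\|\le L\mu\|M_ju\|$. The first two bounds follow from (F1) and (F2). The third follows because $X+Y$ is Gaussian given $\mathcal B$. For the fourth, Gaussian integration by parts gives $\mathbb E[yu]=M_jg+\mathbb E\nabla_ub$. ∎

**Lemma B.2 (Isotropic Decomposition).** On an enlarged probability space, one round of Algorithm 1 satisfies

$$\hat g=g+\delta w+e,\qquad w\sim\mathcal N(0,I_d),\qquad\mathbb E\|e\|^2\le\tfrac1{20}\|g\|^2+3\varepsilon^2 .$$

The vectors $w$ and $e$ need not be independent. Moreover, $\mathbb E\sum_jn_j\le C\big(NV+rV+r\|g\|^2/\varepsilon^2\big)$.

*Proof.* Fix $j$ and consider an infinite i.i.d. sequence of its probes.

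*Step 1: number of probes.* Since $|\hat y|\le2|y|$, we have $\mathbb E\hat y^2\le Cv_j$. Let $n'=\min\{n_j,k\}$. If $n'>n_0$, the stopping rule failed at $n'-1$. So in all cases

$$\delta^2(n'-n_0)_+^2\le\sum_{i\le n'}\hat y_i^2 .$$

Jensen's inequality and Wald's identity give $\delta^2(\mathbb En'-n_0)_+^2\le Cv_j\,\mathbb En'$. Thus $\mathbb En'\le2n_0+Cv_j/\delta^2$. Let $k\to\infty$, sum over $j$, and use (2).

*Step 2: coupling one probe.* Condition on $\mathcal B$. Put $\nu=|y|_4$ and $p_\ell=\mathbb P(\hat y=\ell\mid\mathcal B)$. Given also $\hat y=\ell$, the vector $u$ has density at most $1/p_\ell$ relative to $\mathcal N(0,I_d)$. By (F3), there is a vector $u'$ that is standard Gaussian conditionally on $(\mathcal B,\hat y)$ and satisfies

$$\mathbb E\big[\|u-u'\|^2\mid\mathcal B,\hat y=\ell\big]\le2\log(1/p_\ell).$$

For $\ell\ne0$, Markov's inequality gives $p_\ell\le\min\{1,16\nu^4/\ell^4\}$. Also $p\log(1/p)\le2p^{3/4}$. Summing two geometric series over $\ell=\pm2^k$,

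$$\mathbb E\big[\hat y^2\|u-u'\|^2\mid\mathcal B\big]\le4\sum_{|\ell|\le2\nu}\ell^2+32\sum_{|\ell|>2\nu}\frac{\nu^3}{|\ell|}\le C\nu^2 .$$

So $D=\hat y(u-u')$ has $\mathbb E\|D\|^2\le Cv_j$. The rounding is unbiased and $u'$ is independent of $\hat y$, so $\mathbb ED=\mathbb E[yu]$.

*Step 3: assembling the round.* Apply the coupling independently to all probes. Then $\hat g_j=\delta w_j+\bar D_{n_j}$, where

$$\delta w_j=\frac1{n_j}\sum_{i=1}^{n_j}\hat y_iu_i'+\Big(\delta^2-\frac1{n_j^2}\sum_{i=1}^{n_j}\hat y_i^2\Big)^{1/2}u_0 .$$

The sequence $(\hat y_i)$ determines $n_j$ and is independent of $u_0,u_1',u_2',\dots$. Conditioning on it shows that $w_j\sim\mathcal N(0,I_d)$. By (F4) and Lemma B.1, the error $e_j=\bar D_{n_j}-M_jg$ satisfies

$$\mathbb E\|e_j\|^2\le Cv_j/n_0+2L^2\mu^2s_j .$$

Put $w=\sum_jM_jw_j$ and $e=\sum_jM_je_j$. The $w_j$ are independent and $\sum_jM_j^2=I_d$. Therefore $w\sim\mathcal N(0,I_d)$ and $\|e\|^2\le\sum_j\|e_j\|^2$. By (2),

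$$\mathbb E\|e\|^2\le C(\|g\|^2+\varepsilon^2V)/n_0+2\varepsilon^2 .$$

This proves the claim for large $C_0$. ∎

**Lemma B.3 (Clipped Probes).** Use the parameters of Theorem 3.4. Let $y_j$ be a probe of subspace $j$, and put $S=\sum_j\min\{\gamma_j^2,\Lambda\gamma_j\}$ and $H_j=\operatorname{Tr}(M_jHM_j)$. Then:

1. $\sum_j\mathbb E[\psi(y_j)\langle g,M_ju\rangle]\ge S/24-24\varepsilon^2$.
2. $\sum_j\mathbb E\psi(y_j)^2\le3(S+\varepsilon^2V)$.
3. $\mathbb E[\psi(y_j)^2\,u^\top M_jHM_ju]\le CH_j\big(\mathbb E\psi(y_j)^2+\varepsilon^2/N\big)$.

*Proof.* Use the decomposition of Lemma B.1, and put $S_j=\min\{\gamma_j^2,\Lambda\gamma_j\}$.

(1) Since $\psi$ is 1-Lipschitz and $\mathbb E[XY]=0$,

$$\mathbb E[X\psi(y_j)]\ge\mathbb E\big[X(\psi(X+Y)-\psi(Y))\big]+\mathbb E\big[X(\psi(Y)-Y)\big]-\gamma_jL\mu\sqrt{s_j}.$$

The first integrand is nonnegative. It is at least $S_j/4$ when $|X|\ge\gamma_j/2$ and $|Y|\le\Lambda/2$. This event has probability at least $0.6-4\sigma_j^2/\Lambda^2\ge1/3$.

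For the second term, $|\psi(Y)-Y|\le Y^2/(4\Lambda)$. Cauchy–Schwarz given $\mathcal B$ yields $\mathbb E[|X|Y^2]\le\sqrt3\gamma_j\sigma_j^2$. Hence

$$\mathbb E[X\psi(y_j)]\ge S_j/12-\gamma_j\beta_j,\qquad\beta_j=\sigma_j^2/\Lambda+L\mu\sqrt{s_j}.$$

We have $(\sum_j\beta_j^2)^{1/2}\le\varepsilon^2V/\Lambda+\varepsilon\le2\varepsilon\le\Lambda/24$. Treating $\gamma_j\le\Lambda$ and $\gamma_j>\Lambda$ separately gives $\gamma_j\beta_j\le S_j/24+6\beta_j^2$. Sum over $j$.

(2) Use $|\psi(y_j)|\le|\psi(X)|+|Y|+|b|$, the bound $\mathbb E\psi(X)^2\le S_j$, and (2).

(3) Given $\mathcal B$, the variable $X+Y$ is centered Gaussian, with standard deviation $\omega$, say. Thus

$$|\psi(X+Y)|_4\le3^{1/4}\min\{\omega,\Lambda\},\qquad|\psi(X+Y)|_2\ge\tfrac12\min\{\omega,\Lambda\}.$$

The triangle inequality gives $|\psi(y_j)|_4^2\le C(|\psi(y_j)|_2^2+|b|_4^2)$, and $|b|_4^2\le C\varepsilon^2/N$. Apply Cauchy–Schwarz and (F1) given $\mathcal B$, then average over $\mathcal B$. ∎

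### B.3 Proof of Theorem 3.3

Consider one round, from $\theta$ to $\theta^+$. Put $\theta^\circ=\theta-(g+\delta w)/L$, so that $\theta^+=\theta^\circ-e/L$. For fixed $x$, the heat equation gives

$$\frac{d}{dt}\mathbb E\mathcal L(x+\sqrt t\,w)=\tfrac12\,\mathbb E\operatorname{Tr}\nabla^2\mathcal L(x+\sqrt t\,w)\le\frac{rL}2 .$$

Take $x=\theta-g/L$ and integrate up to $t=\delta^2/L^2$. With smoothness, this yields

$$\mathbb E\mathcal L(\theta^\circ)\le\mathcal L(\theta)-\frac{\|g\|^2}{2L}+\frac{\varepsilon^2}{2L}.$$

The point $\theta^\circ$ may be far from $\theta$, so we expand around $\theta^+$ to handle $e$. With $g^+=\nabla\mathcal L(\theta^+)$,

$$L\big(\mathcal L(\theta^+)-\mathcal L(\theta^\circ)\big)\le\|g^+\|\|e\|+\tfrac12\|e\|^2\le\tfrac18\|g^+\|^2+\tfrac52\|e\|^2 .$$

For the analysis, run all $J=\lceil K\rceil$ rounds, and put $G_k=\mathbb E\|\nabla\mathcal L(\theta_k)\|^2$. These quantities are finite by induction. Lemma B.2 gives

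$$L\,\mathbb E[\mathcal L(\theta_{k+1})-\mathcal L(\theta_k)]\le-\tfrac38G_k+\tfrac18G_{k+1}+8\varepsilon^2 .$$

Sum over $k\le J$ and use $G_{J+1}\le2L\,\mathbb E[\mathcal L(\theta_{J+1})-\inf\mathcal L]$. This gives

$$\tfrac14\sum_{k\le J}G_k\le L\Delta+8J\varepsilon^2\le9J\varepsilon^2,$$

which is the gradient bound. Summing the probe bound of Lemma B.2 gives $\mathbb ET\le CJ(NV+rV+36r)\le C(r+N)KV$.

For the rate form, solve $C(r+N)KV\le T$ for $\varepsilon^2$, and return $\theta_1$ if the resulting $K$ is below $1$. ∎

### B.4 Proof of Theorem 3.4

For the analysis, ignore the deadline. Run through the first iteration $t_*$ at which the clock exceeds $\tau$, so that $T\le t_*$. All sums over $t$ below run to $t_*$.

Put $x=\psi(y)^2/(2\Lambda^2)\le1/2$. The selected multiplier changes from $\alpha$ to $\alpha'=\alpha(1-x-\kappa)+\kappa$, so all multipliers stay in $[\kappa,1]$. It follows that $t_*$ is bounded and that $\sum_t1/Z_t\le\tau+1\le2\tau$. The event $\{t\le t_*\}$ is determined before iteration $t$.

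Let $\alpha_{(t)}$ be the multiplier used at iteration $t$. Given the past, $\alpha_{(t)}\mathbf 1\{j_t=j\}$ has mean $1/Z_t$. Hence

$$\mathbb E\sum_{t:j_t=j}\alpha_{(t)}\le2\tau\qquad\text{for every }j.\tag{3}$$

*Noise in each subspace.* Since $\kappa\le\alpha$, we have $\alpha'^2\le(\alpha(1-x)+\kappa)^2\le\alpha^2-\alpha^2x+3\kappa\alpha$. Telescoping over the iterations that select $j$ and using (3),

$$\mathbb E\sum_{t:j_t=j}\alpha_{(t)}^2\psi(y_t)^2\le2\Lambda^2(1+6\kappa\tau)\le C\varepsilon^2\Big(V^2+\frac{V\tau}N\Big).\tag{4}$$

*Descent.* Let $S_t$ be the quantity $S$ at $\theta_t$, and put $\Gamma=\mathbb E\sum_tS_t/Z_t$. Assumption 3.2 gives

$$\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-\eta\alpha_{(t)}\psi(y_t)\langle\nabla\mathcal L(\theta_t),M_{j_t}u_t\rangle+\tfrac12\eta^2\alpha_{(t)}^2\psi(y_t)^2\,u_t^\top M_{j_t}HM_{j_t}u_t .$$

Sum and take expectations. Bound the linear term by Lemma B.3(1). Bound the quadratic term by Lemma B.3(3), (3), (4) and $\sum_jH_j\le rL$. We obtain

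$$\frac{\Gamma}{24}\le48\varepsilon^2\tau+\frac\Delta\eta+C\eta rL\varepsilon^2\Big(V^2+\frac{V\tau}N\Big)=49\varepsilon^2\tau+C\varepsilon^2\Big(\frac{rKV^2}\tau+\frac{rKV}N\Big)\le C\varepsilon^2\tau .$$

Given the run, the deadline selects $\theta_t$ with probability at most $1/(\tau Z_t)$. So $\mathbb ES(\hat\theta)\le C\varepsilon^2$. Since $\gamma_j\le\|g\|$, we have $S\ge\min\{\|g\|^2,\Lambda\|g\|\}$. As $\Lambda\ge\varepsilon$, this implies $\|g\|\le\varepsilon+S/\varepsilon$, and the gradient bound follows.

*Number of probes.* The update can be written as $\kappa=\alpha'-\alpha+\alpha(x+\kappa)$. Multipliers start at their maximum, so summing gives $\kappa t_*\le\sum_t\alpha_{(t)}(x_t+\kappa)$. By Lemma B.3(2),

$$\mathbb Et_*\le2N\tau+\frac{3(\Gamma+2\varepsilon^2V\tau)}{2\kappa\Lambda^2}\le CN\tau=C\big(rK+N\sqrt{rK}\big)V.\qquad∎$$

## C Proofs for Optimality

### C.1 Quadratic Instances and Proof of Proposition 4.1

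Let $k=\lfloor rK/512\rfloor$ and $\omega=16\varepsilon$. Let $x$ consist of $k$ chosen coordinates of $\theta$. For $\|a\|\le2\omega$, define

$$\mathcal L(\theta;\xi)=\frac{256L}{K}\|x\|^2-\langle a+\xi,x\rangle,\qquad\xi\sim\mathcal N(0,\sigma^2I_k/k).\tag{5}$$

For $K\ge512$, this loss satisfies (C-1), (C-2) and Assumption 3.2.

**Lemma C.1.** For $K\ge C$, solving the family (5) requires, in worst-case expectation, at least $crK(1+\sigma^2/\varepsilon^2)$ evaluations. A method that sees only probes requires at least $crKV$ probes that perturb $x$.

*Proof.* An evaluation reveals one linear measurement of $a+\xi_i$, where $\xi_i\sim\mathcal N(0,\varsigma^2I_k/k)$ and $\varsigma=\sigma$. A probe does the same with $\varsigma=\sigma/\sqrt B$. The output gives the estimate $\hat a=(512L/K)\hat x$, with $\mathbb E\|\hat a-a\|\le\varepsilon$.

Put $q=(k/2)\max\{1,\varsigma^2/\omega^2\}$. Suppose that at most $q/4$ measurements are used in expectation for every admissible $a$. Stop the method before it exceeds $q$ measurements. By Markov's inequality, it still achieves $\|\hat a-a\|\le\omega/4$ with probability at least $1/2$. Now draw $a\sim\mathcal N(0,\omega^2I_k/k)$. This vector is admissible with probability at least $3/4$, so the overall success probability is at least $3/8$.

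Let $P_i$ project onto the directions measured on sample $i$. Given the transcript, $a$ is Gaussian with precision $(k/\omega^2)I+(k/\varsigma^2)\sum_iP_i$. If $\varsigma=0$, it retains its prior on the kernel of $\sum_iP_i$.

The matrix $\sum_iP_i$ has rank and trace at most $q$. Use the rank bound if $\varsigma\le\omega$ and the trace bound otherwise. Either way, at least $k/2$ eigenvalues of the posterior covariance are at least $\omega^2/(2k)$. Among balls of a given radius, a Gaussian gives most mass to the one centered at its mean. So the success probability is at most $\mathbb P(\chi^2_{\lceil k/2\rceil}\le k/8)$. This is below $3/8$ for large $k$, a contradiction. ∎

*Proof of Proposition 4.1.* Some block is selected at most $T/N$ times in expectation. Place $x$ inside it. Probes of other blocks return zero, so Lemma C.1 gives $T/N\ge crKV$. ∎

### C.2 A Hard Instance for Parameter Writes

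The instance has $2^n$ successive stages. Each stage typically requires changing one hidden coordinate, which costs $\Omega(d)$ writes. To keep the Hessian trace small, we arrange the stages in a binary tree of which only one path is active at any point.

**Variables.** Take a complete binary tree with leaves at level $0$ and root $o$ at level $n$. An internal node $v$ has left child $v^-$ and right child $v^+$. Put $\lambda=3/2$.

Reserve two *registers* of $m$ coordinates for each level. All left children at that level share one register, and all right children share the other. The root counts as a left child. We require that at least $d/2$ coordinates lie outside the registers, and call these *free*.

Each node $v$ has a unit vector $e_v\in\mathbb R^m$. If $v$ has level $l$ and its register holds $y$, its *key* is

$$a_v=\langle e_v,\pi(y/\lambda^l)\rangle\in(-1,1),\qquad\pi(x)=x/\sqrt{1+\|x\|^2}.$$

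Each leaf $v$ also has a free coordinate $i_v$ and a phase $\phi_v$. Put $z_v=\theta_{i_v}+\phi_v$. Different leaves may share a free coordinate.

**Cutoffs.** Fix $C^\infty$ functions with these properties:

- $\gamma$ is nondecreasing, equals $0$ on $(-\infty,1/4]$, and equals $1$ on $[2/5,\infty)$.
- $\chi$ is nondecreasing, equals $0$ on $(-\infty,1/2]$, and equals $1$ on $[3/4,\infty)$.
- $h=0$ on $(-\infty,1/8]$, $0\le h'\le1$, and $h'=1$ on $[1/4,\infty)$.
- $\zeta$ is $2\pi$-periodic with values in $[0,1]$, and $\zeta(z)>0$ exactly when $|\cos z|<1/10$.
- $U(x)=U_0(\|x\|)$, where $U_0=0$ on $[0,2]$, $0\le U_0'\le1$, and $U_0'=1$ on $[3,\infty)$.

**The function.** Put $D_0=4$ and $D_l=2(D_{l-1}+\lambda^{l-1})+2\lambda^l$, so that $D_l\le14\cdot2^l$. For $v$ at level $l$, define

$$I_v=\begin{cases}1+\sin z_v+\zeta(z_v)(1+a_v),&l=0,\\ R_{v^-}+\chi(a_{v^-})\big[R_{v^+}+\chi(a_{v^+})\lambda^l(1+a_v)\big],&l\ge1,\end{cases}$$

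$$R_v=(1-\gamma(a_v))I_v+\gamma(a_v)D_l+\lambda^lh(a_v).$$

By induction, $0\le I_v\le D_l$ and $0\le R_v\le D_l+\lambda^l$. Writing $y_l^\pm$ for the two registers at level $l$, set

$$f(\theta)=\sum_{l=0}^n\sum_{\pm}\lambda^lU(y_l^\pm/\lambda^l)-R_o .$$

In particular, $f(0)-\inf f\le15\cdot2^n$.

**Lemma C.2 (Curvature).** At every point, $\nabla^2f$ has operator norm at most $C$ and trace at most $Cm$. Moreover, $\nabla^2f\preceq H$ everywhere for one matrix $H\succeq0$ with $\operatorname{Tr}H\le C(m+2^n)$.

*Proof.* Fix a point. If $a_{v^-}<1/2$, then $\chi(a_{v^-})$ vanishes nearby. Otherwise $1-\gamma(a_{v^-})$ vanishes nearby. So $I_v$ locally involves at most one of $I_{v^-}$ and $I_{v^+}$.

Follow these children from the root to a leaf $v_0$, and regard $\theta_{i_{v_0}}$ as level $-1$. Unrolling the recursion gives, near the point,

$$R_o=\sum_{k=-1}^nA_k\prod_{l=k+1}^nB_l .$$

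Here $A_k$ depends only on levels $k$ and $k+1$, and $B_l\in[0,1]$ depends only on level $l$. In the rescaled variables $y_l^\pm/\lambda^l$, the derivatives of orders $0,1,2$ have operator norm $O(2^k)$ for $A_k$ and $O(1)$ for $B_l$. These bounds do not depend on $m$.

Only terms with $k\le\min\{l,l'\}$ contribute to the Hessian block of levels $(l,l')$. In each term, at most two factors depend on any one level. In the original variables, this block therefore has norm at most

$$C\,2^{\min\{l,l'\}}\lambda^{-l-l'}\le Cq^{l+l'},\qquad q=\sqrt2/\lambda<1 .$$

The terms containing $U$ contribute at most $C\lambda^{-l}\le Cq^{2l}$ to block $(l,l)$. For a direction $p$ with component $p^{(l)}$ on the registers of level $l$, Cauchy–Schwarz gives

$$|p^\top\nabla^2f\,p|\le C\Big(p_{i_{v_0}}^2+\sum_{l=0}^nq^l\|p^{(l)}\|^2\Big).$$

This proves the pointwise bounds. To obtain $H$, replace $p_{i_{v_0}}^2$ by the sum of $p_i^2$ over all coordinates assigned to leaves. ∎

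**Lemma C.3 (Large Gradient).** There is an absolute constant $c_1>0$ such that $\|\nabla f\|>c_1$ whenever $a_o\le3/4$.

*Proof.* We first treat one register. Let $a(x)=\langle e,\pi(x)\rangle$ for a unit vector $e$. We claim that

$$a(x)\le3/4,\quad w\ge0\quad\Longrightarrow\quad\|\nabla U(x)-w\nabla a(x)\|\ge c\min\{1,w\}.\tag{6}$$

Put $\varrho=\sqrt{1+\|x\|^2}$. The Jacobian of $\pi$ has radial eigenvalue $\varrho^{-3}$ and tangential eigenvalue $\varrho^{-1}$. If $\|x\|\le2$, then $\nabla U=0$ and $\|\nabla a\|\ge5^{-3/2}$. Otherwise, let $\hat x=x/\|x\|$ and $t=\langle e,\hat x\rangle\le3\sqrt5/8<0.85$. Then

$$\langle\nabla U-w\nabla a,\hat x-e\rangle=(1-t)\Big[U_0'(\|x\|)+w\Big(\frac{1+t}\varrho-\frac t{\varrho^3}\Big)\Big]\ge0.15\Big(U_0'(\|x\|)+\frac w{\varrho^3}\Big).$$

Considering $\|x\|\le3$ and $\|x\|>3$ separately proves (6).

Now walk down from the root. Stop at $v$ if it is a leaf or if $a_v\ge1/4$. Otherwise move to $v^-$ if $a_{v^-}\le3/4$. Failing that, move to $v^+$ if $a_{v^+}\le3/4$. If neither move is possible, stop. The final node $v$, at level $l$, has $a_v\le3/4$, and the coefficient of $R_v$ in $R_o$ is $1$.

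Because $(1-\gamma)\chi=0$, at most one node $p$ on each level has a nonzero coefficient of $I_p$ in $R_o$. If $v\ne o$, then on level $l+1$ that node is the parent of $v$. Any other node $v'$ sharing the register of $v$ has a different parent, so $\partial R_o/\partial a_{v'}=0$. The gradient of $f$ in this register thus has the form in (6), with $w=\lambda^{-l}\,\partial R_o/\partial a_v$.

Outside $R_v$, the key $a_v$ appears only through $\chi(a_v)$, which multiplies a nonnegative quantity. Hence

$$\lambda^lw\ge\gamma'(a_v)(D_l-I_v)+(1-\gamma(a_v))\frac{\partial I_v}{\partial a_v}+\lambda^lh'(a_v),$$

and all three terms are nonnegative. There are three cases.

- If $a_v\ge1/4$, the third term gives $w\ge1$, and (6) applies.
- If $a_v<1/4$ and $v$ is internal, both children have keys above $3/4$. The second term gives $w\ge1$, and (6) applies.
- If $a_v<1/4$ and $v$ is a leaf, then $w\ge\zeta(z_v)$. No other leaf has a nonzero coefficient of its $I$ term, so $|\partial f/\partial\theta_{i_v}|=|\cos z_v+\zeta'(z_v)(1+a_v)|$.

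In the last case, consider $\zeta(z)+|\cos z+\zeta'(z)(1+a)|$. It never vanishes, because $\zeta(z)=0$ forces $\zeta'(z)=0$ and $|\cos z|\ge1/10$. By periodicity and compactness, it has a positive minimum over $z\in\mathbb R$ and $|a|\le1$. Together with (6), this finishes the proof. ∎

**Lemma C.4 (Many Writes Are Needed).** Let $d\ge C$, $2^n\le d$ and $m=\lceil640\log d\rceil$. Draw all $e_v$, $i_v$ and $\phi_v\in[0,2\pi)$ independently and uniformly. An algorithm limited to $W_0=2^nd/120$ writes outputs a point with $a_o>3/4$ with probability at most $3/10$.

*Proof.* The registers occupy $O(\log^2d)\le d/2$ coordinates, as required. Fix the algorithm's seed, and count the starting point and the output as queries. Repeating the previous query gives no information, so we may assume there are at most $W_0+1$ queries.

List the nodes in post-order: left subtree, right subtree, node. Give each node a *key lock*, and insert a *coordinate lock* immediately before the key lock of each leaf. A query *opens* the key lock of $v$ if $a_v>1/8$. It opens the coordinate lock of $v$ if $\zeta(z_v)>0$ and it also opens the preceding key lock, when there is one.

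For a leaf $v$ other than the first, the preceding node $p$ is the left sibling of the lowest right child on the path from $v$ to the root. The coefficient of $I_v$ contains the factor $\chi(a_p)$. The definitions therefore give two facts.

- **(a)** If a query opens neither the key lock of $v$ nor the lock before it, replacing $a_v$ by $0$ leaves its answer unchanged.
- **(b)** Let $v$ be a leaf other than the first. If a query does not open the lock before the coordinate lock of $v$, its answer does not involve $(i_v,\phi_v)$.

*Keys are not guessed.* Say that the key lock of $v$ is *guessed* if, when it is first opened, no earlier query has opened the preceding lock. By (a), the queries up to that moment coincide with those of a run in which $a_v$ is replaced by $0$. That run is independent of $e_v$.

For $\|x\|\le1$, the spherical cap bound gives $\mathbb P(\langle e_v,x\rangle>1/8)\le e^{-m/128}$. So some key is guessed with probability at most

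$$2^{n+1}(W_0+1)e^{-m/128}\le1/10 .$$

If no key is guessed and the root's lock is opened, then every lock is opened. Their first opening times are then nondecreasing along the list.

*Coordinate locks are expensive.* For a leaf $v$, let $t_v$ be the first opening time of the lock preceding its coordinate lock, with $t_v=1$ for the first leaf. Let $t_v'\ge t_v$ be the first opening time of its coordinate lock. Call $v$ *cheap* if $t_v'<\infty$ and at most $d/60$ writes occur between queries $t_v$ and $t_v'$.

Condition on all parameters except $(i_v,\phi_v)$. By (b), this determines $t_v$ and the queries through $t_v$. Suppose $t_v<\infty$, and let $z_*$ be the value of $z_v$ modulo $2\pi$ at that query. Since $\phi_v$ is uniform, $z_*$ is uniform and independent of $i_v$. In particular,

$$\mathbb P(\zeta(z_*)>0)=\tfrac2\pi\arcsin\tfrac1{10}<\tfrac1{15}.$$

If $\zeta(z_*)=0$, the lock cannot open until coordinate $i_v$ is changed. Up to and including the first such change, the queries coincide with those of a run in which $z_v$ is frozen at $z_*$. Given $z_*$, that run is independent of $i_v$. Its next $\lfloor d/60\rfloor$ writes include $i_v$ with probability at most $(d/60)/(d/2)=1/30$.

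So each leaf is cheap with probability at most $1/10$. By Markov's inequality, at least half the leaves are cheap with probability at most $1/5$.

Finally, suppose the root's lock is opened, no key is guessed, and fewer than half the leaves are cheap. The intervals $(t_v,t_v']$ are then disjoint and contain more than $2^{n-1}d/60=W_0$ writes in total. This is impossible, so the root's lock is opened with probability at most $1/10+1/5$. ∎

### C.3 Proof of Theorem 4.2

*Upper bounds.* In a block method with blocks of size at most $s$, each probe costs at most $3s$ writes to perturb twice and restore. Updates cost at most $s$ further writes per probe. Hence

$$W\le4sT,\qquad Q=2BT.\tag{7}$$

Run the algorithms with accuracy $\varepsilon/C$ and batch size $B=\max\{1,\lceil\sigma^2/\varepsilon^2\rceil\}$, so that $V=O(1)$. Use $N\le d$ blocks of size at most $2d/N$.

Algorithm 1 with $N=\lceil r\rceil$ has $\mathbb ET=O(rK)$, and so $\mathbb EW=O(dK)$. Under Assumption 3.2, Algorithm 2 with $N=\lceil\sqrt{rK}\rceil$ has $\mathbb ET=O(rK)$, and so $\mathbb EW=O(d\sqrt{rK})$. Both have the stated evaluation count. For the second row, choose the better of the two.

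*Lower bound on evaluations.* This is Lemma C.1. Its instances fit in $\mathbb R^d$ because $rK\le d$.

*Lower bound on writes.* Put $K_*=K\min\{1,r/\log d\}$, $\varepsilon'=4\varepsilon/c_1$ and $\ell=15\cdot2^n\varepsilon'^2/\Delta$. Then $\ell=\Theta(2^nL/K)$. Take the noiseless loss

$$\mathcal L(\theta)=\frac{\varepsilon'^2}{\ell}\,f\Big(\frac{\ell\theta}{\varepsilon'}\Big),$$

with $f$ drawn as in Lemma C.4. Rescaling does not change Hamming distances. The initial gap is at most $\Delta$, and the Hessian is $\ell\nabla^2f$.

By Lemma C.2, (C-1) and Assumption 3.1 hold if $C\ell\le L$ and $C\ell m\le rL$. Both conditions follow from $2^n\le cK_*$. Assumption 3.2 holds if also $C\ell2^n\le rL$, which follows from $2^n\le c\sqrt{rK}$. For each class, take the largest admissible $n$.

Suppose an algorithm solves the class with $\mathbb EW\le W_0/4$ on every instance. By Markov's inequality, with probability at least $1/2$ it uses at most $W_0$ writes and returns a point with gradient norm at most $4\varepsilon$. By Lemma C.3, that point has $a_o>3/4$. This contradicts Lemma C.4.

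Therefore $\mathbb EW>2^nd/480$ on some instance. This gives $\Omega(dK_*)$ for the first class and $\Omega(d\min\{K_*,\sqrt{rK}\})$ for the second. ∎

### C.4 Proof of Corollary 4.3

Since $V=O(1)$, the upper bounds follow from Theorems 3.3 and 3.4. For the lower bounds, Lemma C.1 gives worst-case $\mathbb ET\ge crK$. By (7), $T\ge NW/(4d)$. Theorem 4.2 then gives worst-case $\mathbb ET\ge cNK$ under Assumption 3.1 and $\mathbb ET\ge cN\min\{K,\sqrt{rK}\}$ under Assumption 3.2. In each case, the larger of the two lower bounds is at least half their sum. ∎
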